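# Near-Optimal Error Bounds for Knowledge Transfer in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that meets a stream of related tasks should acquire a good bias, that is, a hypothesis space suited to all of them. For tasks related by a group of transformations, existing bounds need order $\epsilon^{-2}$ examples from each task to find a bias with excess error $\epsilon$, however long the stream is. We show that the correct order is $\epsilon^{-1/2}$, up to a logarithm. More precisely, for fixed VC dimension, $n$ tasks, $m$ examples per task and arbitrary label noise, the minimax excess error is $m^{-1/2}J^{-3/2}$ with $J=\min\{m,\log(en)\}$, up to a factor $\log^2(eJ)$. For finite groups, we determine up to universal constants how many examples per task a long stream needs. The resulting bias can be transferred forward to new tasks and backward to old ones.

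## 1 Introduction

One aim of continual learning is a system that becomes more knowledgeable as tasks accumulate. Benavides-Prado and Riddle (2022) formalised this aim for tasks whose distributions are transformations of one another. They bound the error of forward transfer and of backward transfer. Their main result (their Theorem 3) then bounds the error, over the whole environment, of the hypothesis space that the learner selects.

That theorem asks for at least $64/\epsilon^2$ examples from every task, and its error term is a sum of order $n^2$ single-transfer errors. The multitask bounds beneath it also stop improving at order $m^{-1/2}$ when each task has $m$ examples. This is the accuracy with which a single task can evaluate a hypothesis, so it may look unavoidable.

We show that it can be avoided. For fixed VC dimension and confidence, our main result (Theorem 2) selects a hypothesis space with excess error
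$$O\left(\frac{\log^2(eJ)}{\sqrt m\,J^{3/2}}\right),\qquad J=\min\{m,\log(en)\}.$$
The bound decreases with the number of tasks until it reaches $m^{-2}\log^2(em)$. Theorem 5 shows that it is optimal for every $n$ and $m$, apart from the factor $\log^2(eJ)$.

The constant in Theorem 2 is exponential in the VC dimension, so we also give two results with universal constants. Theorem 3 keeps the linear dependence on dimension of the earlier bounds and replaces $\epsilon^{-2}$ by $\epsilon^{-1}$. For groups of order at most $k$, Theorem 4 and Corollary 3 show that the number of examples per task needed in a long stream is
$$\Theta\left(\min\left\{k,\ \frac{\log k}{\sqrt\epsilon\,\log(1/\epsilon)}\right\}\right).$$

We use the assumptions of the earlier transfer theorems: binary labels, finite VC dimension, and tasks related by a known group. The individual transformations, the input distribution and the label noise are unknown and arbitrary.

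Section 2 reviews earlier work and Section 3 fixes notation. Section 4 extracts candidate hypotheses from one task, and Section 5 combines them across tasks. Section 6 gives the bounds for the continual learner, Section 7 gives lower bounds, and Section 8 concludes.

## 2 Previous Research

Baxter (2000) introduced bias learning in an environment of tasks. Ben-David and Borbely (2008) studied tasks related by transformations. They showed that order $d_{\mathcal H}(n)\epsilon^{-2}\log(1/\epsilon)$ examples per task suffice, where $d_{\mathcal H}(n)$ is a generalised VC dimension. Benavides-Prado and Riddle (2022) carried these bounds to continual learning. The representation learning bounds of Maurer et al. (2016) likewise keep a term of order $m^{-1/2}$.

Smaller samples are known to help when labels are noiseless. Aliakbarpour et al. (2024) learn a representation from a bounded number of examples per task if non-realisability has short certificates. Their bounds for noisy labels use order $\epsilon^{-2}$ examples per task. Alon et al. (2024) show, for finite families and noiseless labels, that the limiting error of empirical risk minimisation is either eventually zero or no better than order $1/m$. We know of no earlier bound below $\epsilon^{-2}$ for noisy tasks related by transformations.

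Several of our tools come from other areas. Unbiased estimation of polynomials, preceded by screening on a separate sample, appears in Cai and Low (2011). Wu and Yang (2019) use the growth of Chebyshev polynomials to estimate support sizes. Tian et al. (2017) and Vinayak et al. (2019) learn a population of coin biases from $m$ tosses per coin, with Wasserstein error as small as $1/m$. Minimising empirical error within the cells of a cover follows Rakhlin et al. (2017). Theorem 2 relies on the recent proper sample compression theorem of Chernikov (2026).

Our lower bound matches group-invariant moments, as in orbit recovery (Bandeira et al., 2023), using lattices in the style of Korobov (1959). Appendix B locates a minimum by weighting with the square of a polynomial. That idea is due to Lasserre (2011), and de Klerk and Laurent (2020) showed that it converges quadratically on cubes.

## 3 Preliminaries and Definitions

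A task is a distribution $P$ on $\mathcal X\times\{-1,1\}$. The error of a hypothesis is $Er^P(h)=P(h(x)\ne y)$, and the error of a class is $Er^P(G)=\inf_{h\in G}Er^P(h)$. The letters $C,c$ denote positive universal constants that may change between uses, and $\epsilon,\delta\in(0,1/2]$. We assume that all suprema and maps below, including reconstruction maps, are measurable. This is automatic when $\mathcal X$ is countable.

**Definition 1.** Let $\mathcal F$ be a group of bijections of $\mathcal X$, and let $\mathbb H$ be a class of hypotheses closed under $h\mapsto h\circ f$ for $f\in\mathcal F$. The family $\mathcal H$ of *hypothesis spaces* consists of the orbits $[h]=\{h\circ f:f\in\mathcal F\}$. Let $f[P]$ be the law of $(f(x),y)$ for $(x,y)\sim P$. An *environment of $\mathcal F$-related tasks* is a distribution $\mathcal Q$ on $\{f[P]:f\in\mathcal F\}$, for some unknown $P$.

Since $Er^{f[P]}(h)=Er^P(h\circ f)$, a space $H\in\mathcal H$ has the same error on every task of the environment. We write $Er^{\mathcal Q}(H)$ for this common value, and put
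$$Er^*=\inf_{H\in\mathcal H}Er^{\mathcal Q}(H)=Er^P(\mathbb H).$$
The environment error of Benavides-Prado and Riddle is a sum over $n$ tasks, and $Er^{\mathcal Q}$ is that sum divided by $n$.

The learner knows $\mathbb H$ and $\mathcal F$. It receives $m$ independent examples from each of the tasks $P_i=f_i[P]$, $i\le n$, and selects $\hat H\in\mathcal H$. Our upper bounds hold for every fixed sequence $f_1,\dots,f_n$, and hence also for tasks drawn from $\mathcal Q$.

**Definition 2.** Let $D<\infty$ be the VC dimension of $\mathbb H$, and let $d$ be the largest VC dimension of a space in $\mathcal H$. Following Baxter (2000), let $d_{\mathcal H}(t)$ be the largest $b$ for which some $t\times b$ array of points has the following property: every labelling of it is produced by hypotheses $h_1,\dots,h_t$ from a single space, with $h_i$ labelling row $i$.

We assume $d\ge1$, since otherwise $\mathcal F$ fixes every hypothesis and the samples can be pooled. Then $d\le d_{\mathcal H}(t)\le d_{\mathcal H}(1)=D$.

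We use four known facts about a class $G$ of VC dimension at most $v$, where $v\ge1$.

**(F1) Sauer's lemma.** $G$ has at most $(es/v)^v$ patterns on $s\ge v$ points, and at most $(s+1)^v$ patterns for every $s$.

**(F2) Consistent hypotheses** (Blumer et al., 1989). Fix $g^*\in G$ and draw independent points $x_j\sim\mu_j$ for $j\le s$, where $s\ge v$. With probability at least $1-\delta$, every $g\in G$ that agrees with $g^*$ on these points satisfies
$$\frac1s\sum_j\mu_j(g\ne g^*)\le C\,\frac{v\log(es/v)+\log(1/\delta)}s .$$
The usual proof does not need the $\mu_j$ to be equal. If the left side exceeds $\eta\ge8/s$, a second sample shows at least $\eta s/2$ disagreements with probability at least $1/2$. Swapping corresponding points then bounds the failure probability by $2(2es/v)^v2^{-\eta s/2}$.

**(F3) Local deviations** (Giné and Koltchinskii, 2006; Boucheron et al., 2013, Chapter 13). Suppose that a family of sets has VC dimension at most $v$ and that each set has probability at most $\rho\le1$. The empirical measure $P_s$ of $s$ examples satisfies
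$$\mathbb E\sup_A|P_s(A)-P(A)|\le C\left(\sqrt{\frac{\rho v\log(e/\rho)}s}+\frac{v\log(e/\rho)}s\right).$$
In particular, the left side is always at most $C\sqrt{v/s}$.

**(F4) Proper compression** (Chernikov, 2026, Theorem 1.2). There are $\kappa\le2^{Cv}$ and a reconstruction map that sends a set of at most $\kappa$ labelled examples and a string of at most $\kappa$ bits to a member of $G$, with the following property. Every finite sample labelled by a member of $G$ has a subsample and a string whose reconstruction labels the whole sample correctly.

## 4 Candidate Hypotheses from a Single Task

A small task cannot identify an accurate hypothesis. It can, however, propose a short list that has some chance of containing one.

**Definition 3.** A *$(B,q,\alpha)$-list* for $G$ is a possibly randomised rule that maps a sample to at most $B$ members of $G$. For every task $P$, with probability at least $q$, one of them must have error at most $Er^P(G)+\alpha$.

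**Lemma 1.** *Let $G$ have VC dimension at most $v$.*

*(a) For integers $\lambda\ge1$ and $s\ge\lambda v$, there is an $((e\lambda)^v,\frac12,\alpha)$-list that uses $2s$ examples, with $\alpha=C\log(e\lambda)\sqrt{v/(\lambda s)}$.*

*(b) Let $\kappa\ge1$ be as in (F4). For every $\alpha\in(0,1/2]$, there is a $(1,\alpha^{C\kappa},\alpha)$-list that uses $\kappa$ examples.*

*Proof.* (a) Partition $G$ into cells by the pattern on the first $\lambda v$ points. From each cell, list a minimiser of the empirical error on the last $s$ examples. The size bound is (F1).

Fix $g^*$ with error at most $Er^P(G)+\sqrt{v/(\lambda s)}$. By (F2), with probability at least $3/4$, every $g$ in the cell of $g^*$ has
$$P(g\ne g^*)\le\rho:=\min\{1,C\log(e\lambda)/\lambda\},$$
where we take $C\ge1$, so that $\rho\ge1/\lambda$. The loss of $g$ minus the loss of $g^*$ is
$$\mathbf 1\{g(x)\ne y=g^*(x)\}-\mathbf 1\{g(x)=y\ne g^*(x)\}.$$
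As $g$ ranges over the cell, (F3) applies to both families of sets. By Markov's inequality, with conditional probability at least $3/4$, the listed member of this cell has error at most
$$Er^P(g^*)+C\log(e\lambda)\left(\sqrt{v/(\lambda s)}+v/s\right).$$
Finally, $v/s\le\sqrt{v/(\lambda s)}$ because $\lambda v\le s$.

(b) Ignore the labels, and mark each of the $\kappa$ points uniformly at random as $+1$, $-1$ or discarded. Choose a uniformly random string of at most $\kappa$ bits and apply the reconstruction map. If the result is undefined, return a fixed member of $G$.

Fix $g^*$ with error at most $Er^P(G)+\alpha/2$. Call a $\kappa$-tuple of points *good* if some marking and string reconstruct a $g$ with $P(g\ne g^*)\le\alpha/2$. Consider $u=\lceil C\kappa\log(1/\alpha)/\alpha\rceil$ independent points labelled by $g^*$. By the union bound of Littlestone and Warmuth (1986), the probability that some subsample and string reconstruct a consistent $g$ with $P(g\ne g^*)>\alpha/2$ is at most
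$$(eu/\kappa)^\kappa\,2^{\kappa+1}e^{-\alpha(u-\kappa)/2}\le1/2 .$$
A consistent reconstruction always exists. So with probability at least $1/2$, one of the $\binom u\kappa$ subtuples is good. A single tuple is therefore good with probability at least $\frac12(eu/\kappa)^{-\kappa}$. The rule then guesses a suitable marking and string with probability at least $3^{-\kappa}2^{-\kappa-1}$. The product is at least $\alpha^{C\kappa}$. ∎

In part (b) the sample size does not depend on $\alpha$. Its small success probability will enter the error bound only through a logarithm.

## 5 Knowledge Transfer across Related Tasks

We now estimate $Er^{\mathcal Q}(H)$ for one space $H$. Relatedness ensures that no member of $H$ has error below this value on any task. It is therefore the lower endpoint of the errors of all listed hypotheses. We locate this endpoint with the Chebyshev polynomial $T_K$, which is bounded by $1$ on $[-1,1]$ and grows quickly outside it.

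**Definition 4.** Suppose that $H$ has a $(B,q,\alpha)$-list that uses at most $2s$ examples. Put $\ell=\log_2(16B/q)$. For an integer $K$ with $2\ell\le K\le s$, let
$$N=2^{8K},\qquad w=2\sqrt{K/s}+2\alpha,\qquad \Delta=\frac{w\ell^2}{2K^2},\qquad \psi_\tau(p)=T_K\left(1+\frac{\tau-p}w\right).$$
The *levels* $\tau$ are the multiples of $\Delta$ in $[0,1+w]$. On each of $N$ tasks with $4s$ examples, the learner:

1. Computes a list from the first $2s$ examples.
2. *Retains* a listed $h$ at level $\tau$ if its empirical error on the next $s$ examples is at most $\tau+w$.
3. Counts the mistakes $X$ of $h$ on the last $s$ examples, and forms $\hat\psi_\tau(h)$ by replacing each power $p^j$ in $\psi_\tau(p)$ by $\binom Xj/\binom sj$.

Let $Z(\tau)$ be the sum of $\hat\psi_\tau(h)$ over all tasks and all hypotheses retained at level $\tau$, divided by $N$. The estimate $\hat E$ is the smallest level with $Z(\tau)>2B$, or $1$ if there is none.

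**Theorem 1.** *With probability at least $3/4$,*
$$0\le\hat E-Er^{\mathcal Q}(H)\le2\alpha+\frac{2\ell^2}{\sqrt s\,K^{3/2}}. \tag{1}$$

*Proof.* Write $E=Er^{\mathcal Q}(H)$. For a listed hypothesis, let $p\ge E$ be its true error on its own task. Note that $\ell\ge4$, $K\ge8$, $16B/q\le2^{K/2}$ and $\Delta\le w/8$. Let $\tau^+$ be the smallest multiple of $\Delta$ that is at least $E+\alpha+\Delta$. Then $\tau^+\le E+\alpha+2\Delta\le E+w$, so $\tau^+$ is a level.

*Two likely events.* The first is that at least $qN/2$ lists contain a hypothesis with $p\le E+\alpha$. By a Chernoff bound, it fails with probability at most $e^{-qN/8}\le8^{-K}$. The second is that every empirical error in step 2 is within $w$ of its true value. By Hoeffding's inequality, it fails with probability at most
$$2NBe^{-2sw^2}\le(2^{8.5}e^{-8})^K\le8^{-K}.$$
Condition on outcomes of steps 1 and 2 for which both events hold. A hypothesis retained at level $\tau$ then has $p\le\tau+2w$. In particular, $Z(\tau)=0$ for $\tau<E-2w$.

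*Variance.* Fix $\tau\le\tau^+$ and a retained $h$. Then $x=1+(\tau-p)/w$ lies in $[-1,2]$. Since $X$ is binomial, $\hat\psi_\tau(h)$ has mean $\psi_\tau(p)$. Let $\xi_1,\dots,\xi_s$ be the mistake indicators in step 3, and put
$$U_j=\binom sj^{-1}\sum_{|S|=j}\ \prod_{l\in S}(\xi_l-p)=\sum_{i=0}^j\binom ji(-p)^{j-i}\frac{\binom Xi}{\binom si}.$$
The second expression and Taylor's formula at $p$ give
$$\hat\psi_\tau(h)=\sum_{j=0}^K\frac{T_K^{(j)}(x)}{j!}(-w)^{-j}U_j .$$
The products in the first expression are orthogonal, so
$$\mathbb EU_j^2=(p(1-p))^j\Big/\binom sj\le(K/s)^j\le w^{2j}.$$
The polynomial $T_K$ has leading coefficient $2^{K-1}$ and roots $x_1,\dots,x_K\in[-1,1]$. Hence
$$\|\hat\psi_\tau(h)\|_{L^2}\le\sum_j\frac{|T_K^{(j)}(x)|}{j!}\le2^{K-1}\prod_i(|x-x_i|+1)\le8^K .$$
Tasks are independent, so $\operatorname{Var}Z(\tau)\le B^264^K/N=B^24^{-K}$. There are at most $3w/\Delta+1\le K^2$ levels in $[E-2w,\tau^+]$. By Chebyshev's inequality, except with probability $K^24^{-K}$, all of them satisfy $|Z(\tau)-\mathbb EZ(\tau)|<B$.

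*Means.* If $\tau\le E$, every retained hypothesis has $p\in[\tau,\tau+2w]$, where $|\psi_\tau|\le1$. Thus $\mathbb EZ(\tau)\le B$ and $Z(\tau)<2B$.

At level $\tau^+$, every retained hypothesis has $\psi_{\tau^+}(p)\ge-1$. Every listed hypothesis with $p\le E+\alpha$ is retained and has
$$\psi_{\tau^+}(p)\ge T_K\left(1+\frac{\ell^2}{2K^2}\right)\ge\frac12\left(1+\frac\ell K\right)^K\ge2^{\ell-1}=\frac{8B}q .$$
Here we used $T_K(x)\ge\frac12(x+\sqrt{x^2-1})^K$ for $x\ge1$, and $1+y\ge2^y$ on $[0,1]$. Thus $\mathbb EZ(\tau^+)\ge4B-B$ and $Z(\tau^+)>2B$.

It follows that $E<\hat E\le E+\alpha+2\Delta$, which implies (1). The total failure probability is at most $2\cdot8^{-K}+K^24^{-K}<1/4$. ∎

**Corollary 1.** *Suppose that $L$ given spaces satisfy Definition 4 with the same parameters. Using $\lceil8\log(2L/\delta)\rceil2^{8K}$ tasks, the learner can select one whose error exceeds the smallest of their errors by at most the right side of (1), with probability at least $1-\delta/2$.*

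*Proof.* Split the tasks into $R=\lceil8\log(2L/\delta)\rceil$ batches. For each space, take a median of its $R$ estimates. By Hoeffding's inequality, each median violates (1) with probability at most $e^{-R/8}\le\delta/(2L)$. Select the space with the smallest median. ∎

## 6 Continual Learning of Related Tasks from Small Samples

The continual learner uses its early tasks to propose hypothesis spaces, and its later tasks to choose among them.

**Theorem 2.** *There is a learner with the following property. For every environment of $\mathcal F$-related tasks, every $m\ge1$ and every $n\ge\log(2/\delta)$, with probability at least $1-\delta$ it selects $\hat H\in\mathcal H$ such that*
$$Er^{\mathcal Q}(\hat H)\le Er^*+2^{CD}\,\frac{\log^2(eJ)}{\sqrt m\,J^{3/2}},\qquad J=\min\left\{m,\ \log\frac{en}{\log(2/\delta)}\right\}.$$
*In particular, $m=2^{O(D)}\epsilon^{-1/2}\log(1/\epsilon)$ examples from each of $n\ge e^m\log(2/\delta)$ tasks give excess error at most $\epsilon$.*

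*Proof.* Choose an integer $\kappa$ with $D\le\kappa\le2^{CD}$ for which (F4) holds for every class of VC dimension at most $D$. Let $A=2^{C'D}$, where $C'$ is a sufficiently large universal constant.

Suppose first that $J<A$. Select the space whose least empirical error, averaged over the tasks, is smallest. Its excess error is at most twice the average, over tasks, of the largest deviation between empirical and true error in $\mathbb H$. By (F3) and McDiarmid's inequality, with probability at least $1-\delta$ this average is at most
$$C\sqrt{D/m}+\sqrt{\log(1/\delta)/(2nm)}\le C\sqrt{D/m}.$$
Since $J<A$, the claim follows.

Now suppose that $J\ge A$. Put $s=\lfloor m/4\rfloor$ and $K=\lfloor J/8\rfloor$, so that $\kappa\le K\le s$. We claim that every class of VC dimension at most $D$ has a $(B,q,\alpha)$-list that uses at most $2s$ examples, with
$$\ell=\log_2\frac{16B}q\le C\kappa\log(DK),\qquad \alpha\le\frac{C\sqrt D\,\log K}{\sqrt s\,K^{3/2}}. \tag{2}$$
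If $s\ge DK^3$, this is Lemma 1(a) with $\lambda=K^3$. Otherwise, apply Lemma 1(b) with $\alpha=(sK^3)^{-1/2}$, and note that $1/\alpha\le\sqrt DK^3$. By the choice of $A$, (2) gives $2\ell\le K$.

On each of the first $t=\lceil q^{-1}\log(2/\delta)\rceil$ tasks, compute such a list for $\mathbb H$, and keep the space $[h]$ of every listed $h$. This gives $L\le Bt$ spaces. With probability at least $1-(1-q)^t\ge1-\delta/2$, one of them has error at most $Er^*+\alpha$.

Each kept space also has a list satisfying (2), so we can apply Corollary 1 on the following tasks. Since $B/q\le2^{K/2}$, the total number of tasks used is at most
$$CK2^{8K}\log(2/\delta)\le CJ2^J\log(2/\delta)\le e^{J-1}\log(2/\delta)\le n .$$
With probability at least $1-\delta$, the excess error is at most $3\alpha+2\ell^2/(\sqrt sK^{3/2})$. Substituting (2) completes the proof. ∎

In the case $J\ge A$, the learner sees each task once and stores only the candidate spaces and running statistics. The selected space then serves for transfer in either direction.

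**Corollary 2.** *Suppose that $Er^{\mathcal Q}(\hat H)\le Er^*+\epsilon$ with probability at least $1-\delta$. Let $P'$ be any task of the environment, with $M$ examples that were not used to select $\hat H$. Let $\hat h$ minimise the empirical error on them over $\hat H$. With probability at least $1-2\delta$,*
$$Er^{P'}(\hat h)\le\inf_{h\in\mathbb H}Er^{P'}(h)+\epsilon+C\sqrt{\frac{d+\log(1/\delta)}M}.$$

*Proof.* We have $Er^{P'}(\hat H)=Er^{\mathcal Q}(\hat H)$ and $Er^{P'}(\mathbb H)=Er^*$. Condition on $\hat H$, and apply (F3) and McDiarmid's inequality. ∎

Forward transfer is the case where $P'$ comes after the stream. Backward transfer is the case where $P'$ came before it and its sample was set aside. The receiving task uses order $d/\epsilon^2$ examples, while the tasks that supply the knowledge need only the sample size of Theorem 2.

The next bound has universal constants and uses the same dimensions as the earlier theory. It does not rely on (F4).

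**Theorem 3.** *Let $1\le t\le n/2$ and $m\ge d_{\mathcal H}(t)$. Put*
$$\Lambda=t\,d_{\mathcal H}(t)\log\frac{em}{d_{\mathcal H}(t)}+\log\frac2\delta,\qquad I=d+\log\left(1+\frac n\Lambda\right).$$
*There is a learner that, with probability at least $1-\delta$, selects $\hat H\in\mathcal H$ such that*
$$Er^{\mathcal Q}(\hat H)\le Er^*+C\left[\frac\Lambda{tm}+\sqrt{\frac\Lambda{nm}}+\frac{d^2\log^2(eI/d)}{\sqrt m\,I^{3/2}}\right]. \tag{3}$$

The proof is in Appendix A. At $n=2t$, (3) recovers the bound of Ben-David and Borbely (2008) for $t$ tasks, which has order $\sqrt{\Lambda/(tm)}$. As further tasks arrive, (3) falls to the square of that quantity. At constant confidence, order $d_{\mathcal H}(t)\epsilon^{-1}\log(1/\epsilon)$ examples per task therefore suffice.

For finite groups, the sample size need not depend on the VC dimension at all.

**Theorem 4.** *Let $|\mathcal F|\le k$, where $k\ge2$. There is a finite $n_0(k,D,\epsilon,\delta)$ such that, if $n\ge n_0$ and*
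$$m\ge C\min\left\{k,\ \frac{\log k}{\sqrt\epsilon\,\log(1/\epsilon)}\right\}, \tag{4}$$
*then some learner selects $\hat H\in\mathcal H$ with $Er^{\mathcal Q}(\hat H)\le Er^*+\epsilon$, with probability at least $1-\delta$.*

The proof is in Appendix B.

## 7 Limits of Knowledge Transfer

A single construction gives lower bounds for all three theorems.

**Theorem 5.** *Let $1\le r\le K\le m$ be integers, and suppose that $n\le2^K$ or $K=m$. There are a cyclic group $\mathcal F$ of order at most $(22K/r)^r$ and a class $\mathbb H$ of VC dimension at most $2r$, consisting of two spaces, with the following property. For every learner that selects $\hat H\in\mathcal H$, there is an environment in which, with tasks drawn independently from $\mathcal Q$,*
$$Er^{\mathcal Q}(\hat H)\ge Er^*+\frac{c\,r^2}{\sqrt m\,K^{3/2}}$$
*with probability at least $1/4$.*

*Proof.* *The group.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Xi=\{\xi\in\mathbb Z^r:\|\xi\|_1\le K\}$. Then
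$$2K<|\Xi|\le2^r\binom{K+r}r\le(4eK/r)^r .$$
Take a prime $p$ with $|\Xi|<p\le2|\Xi|\le(22K/r)^r$. For uniform $z\in\mathbb Z_p^r$, each nonzero $\xi\in\Xi$ has $\xi\cdot z\equiv0\pmod p$ with probability $1/p$. We can therefore fix a $z$ for which none does. Let $\Gamma\subset\mathbb T^r$ be the group of order $p$ generated by $z/p$. Then
$$\frac1p\sum_{\gamma\in\Gamma}e^{2\pi i\,\xi\cdot\gamma}=0\qquad\text{for all nonzero }\xi\in\Xi. \tag{5}$$

Put $\rho=r/(100K)$. A Euclidean ball of radius $\rho\sqrt r$ has volume at most $(\sqrt{2\pi e}\,\rho)^r<1/p$. So some $\theta\in\mathbb T^r$ is at distance at least $\rho\sqrt r$ from every point of $\Gamma$. Since $1-\cos2\pi u\ge8u^2$ for $|u|\le1/2$,
$$\frac1r\sum_{j=1}^r\bigl(1-\cos2\pi(\theta_j-\gamma_j)\bigr)\ge8\rho^2\qquad\text{for all }\gamma\in\Gamma. \tag{6}$$

*The tasks.* Let $\mathcal X=\{1,\dots,r\}\times\mathbb T$, and let $\mathcal F=\Gamma$ act by $(j,u)\mapsto(j,u+\gamma_j)$. For $\phi\in\mathbb T^r$, let $h_\phi(j,u)=1$ exactly when $u-\phi_j\in[-1/4,1/4)$ modulo $1$. The two spaces are $[h_0]$ and $[h_\theta]$. Half-open semicircles have at most six patterns on three points, so the VC dimension is at most $2r$.

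Put $a=\frac14\sqrt{K/m}$. Under the task $P_\phi$, the point $(j,u)$ is uniform and $\mathbb E[y\mid j,u]=a\cos2\pi(u-\phi_j)$. The element $\gamma$ maps $P_\phi$ to $P_{\phi+\gamma}$, and integration gives
$$Er^{P_\phi}(h_{\phi'})=\frac12-\frac a{\pi r}\sum_j\cos2\pi(\phi_j-\phi'_j).$$
For $\phi\in\{0,\theta\}$, let $\mathcal Q_\phi$ be uniform on $\{P_{\phi+\gamma}:\gamma\in\Gamma\}$. The best space in $\mathcal Q_\phi$ is $[h_\phi]$. By (6), the other space has excess error at least $8a\rho^2/\pi=cr^2/(\sqrt mK^{3/2})$.

*Indistinguishability.* Take uniform points with independent fair labels as the reference measure. The sample of one task from $\mathcal Q_\phi$ has density
$$L_\phi=\sum_{S\subseteq\{1,\dots,m\}}a^{|S|}\left(\prod_{l\in S}y_l\right)\frac1p\sum_{\gamma\in\Gamma}\ \prod_{l\in S}\cos2\pi(u_l-\phi_{j_l}-\gamma_{j_l}).$$
For $|S|\le K$, the product of cosines is a trigonometric polynomial in $\phi+\gamma$ with frequencies in $\Xi$. By (5), its average over $\gamma$ does not depend on $\phi$. In particular, $L_0=L_\theta$ when $K=m$.

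In general, terms with different $S$ are orthogonal, so
$$\|L_0-L_\theta\|_2^2\le4\sum_{i>K}\binom mia^{2i}\le4\sum_{i>K}(e/16)^i\le5^{-K}.$$
The total variation distance for one task is thus at most $2^{-K-1}$. Under either assumption of the theorem, the distance for $n$ tasks is at most $1/2$. Every learner therefore selects the wrong space with probability at least $1/4$ in one of the two environments. ∎

**Corollary 3.** *In each of the following cases there is a pair $(\mathbb H,\mathcal F)$ for which every learner has the stated excess error, in some environment, with probability at least $1/4$.*

*(a) For all $n$ and $m$: VC dimension at most $2$, and excess error at least $c\,m^{-1/2}\min\{m,\log(en)\}^{-3/2}$.*

*(b) For $D\ge2$ and $m\ge D+\log_2n$: VC dimension at most $D$, and excess error at least $cD^2m^{-1/2}(D+\log n)^{-3/2}$.*

*(c) For $k\ge22$, $\epsilon\le c$, every $n$, and $m$ at most $c$ times the minimum in (4): $|\mathcal F|\le k$, and excess error greater than $\epsilon$.*

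*Proof.* For (a), take $r=1$ and $K=\min\{m,\lceil\log_2(2n)\rceil\}$. For (b), take $r=\lfloor D/2\rfloor$ and $K=\lceil D+\log_2n\rceil$.

For (c), let $c_1$ be a small constant and put
$$s=\left\lfloor\min\{k/22,\ c_1/\sqrt\epsilon\}\right\rfloor,\qquad r=\left\lfloor\frac{\log k}{\log(22s)}\right\rfloor .$$
Both are at least $1$. Apply Theorem 5 with $K=m=rs$. The group has order at most $(22s)^r\le k$, and the excess error is at least $c/s^2>\epsilon$. Having fewer than $rs$ examples cannot help. If $s=\lfloor k/22\rfloor$, then $rs\ge ck$. Otherwise $s$ has order $\epsilon^{-1/2}$ and $r\ge c\log k/\log(1/\epsilon)$. ∎

Part (a) matches Theorem 2 up to $\log^2(eJ)$, for fixed $D\ge2$ and fixed $\delta<1/4$. Part (b) shows that the quadratic dependence on dimension in the last term of (3) is needed. Part (c) matches Theorem 4 up to universal constants.

## 8 Discussion and Conclusion

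A stream of related tasks can determine a bias far more accurately than any one of its tasks can evaluate a hypothesis. The limiting excess error is $m^{-2}$ up to logarithms, compared with $m^{-1/2}$ in the earlier theory. The gain arrives slowly, and this is unavoidable: by Corollary 3(a), excess error $\epsilon$ requires $\log(en)\ge c(m\epsilon^2)^{-1/3}$ in the worst case.

The results are statistical, and we make no claim about computational efficiency. The lower bounds concern learners that select a member of $\mathcal H$, as the learner of Benavides-Prado and Riddle does. Learners that build other kinds of bias might do better.

Two gaps remain for general groups. One is the factor $\log^2(eJ)$. The other is whether the constant $2^{O(D)}$ in Theorem 2 can be made polynomial. Improving (F4) cannot achieve this, because proper compression can require exponential size (arXiv:2612.44200).

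## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- Y. Alon, S. Hanneke, S. Moran and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
- A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.
- J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.
- S. Ben-David and R. Schuller Borbely. A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73, 2008.
- D. Benavides-Prado and P. Riddle. A theory for knowledge transfer in continual learning. *CoLLAs*, 2022. arXiv:2208.06931.
- A. Björner, P. Frankl and R. Stanley. The number of faces of balanced Cohen–Macaulay complexes and a generalized Macaulay theorem. *Combinatorica*, 7, 1987.
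- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.
- A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
- E. de Klerk and M. Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. *Mathematics of Operations Research*, 45, 2020.
- E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.
- N. Korobov. The approximate computation of multiple integrals. *Doklady Akademii Nauk SSSR*, 124, 1959.
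- J. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21, 2011.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016.
- *Proper sample compression requires exponential size.* Preprint, arXiv:2612.44200.
- A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

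## Appendix A

*Proof of Theorem 3.* Write $\bar d=d_{\mathcal H}(t)$. We may assume $m\ge4\bar d$, since otherwise $\Lambda/(tm)\ge1/4$ and (3) is trivial.

*Candidate spaces.* Let $G$ be the class of maps $(i,x)\mapsto h_i(x)$, $i\le t$, where $h_1,\dots,h_t$ lie in a single space. We claim that its VC dimension is at most $4t\bar d$. Put $b=\bar d+1\le2\bar d$ and suppose that $G$ shatters $2tb$ points. Cut the points with each index $i$ into blocks of size $b$. Fewer than $tb$ points are left over, so there are at least $t$ blocks. Taking these as rows contradicts the definition of $\bar d$.

For each pattern of $G$ on the points of the first $t$ tasks, keep one tuple that produces it, together with its space. By (F1), the number $L$ of kept spaces satisfies $\log L\le C\Lambda$.

Fix $h^*$ with $Er^P(h^*)\le Er^*+1/(tm)$. Let $(h_i)$ be the kept tuple with the same pattern as $(h^*\circ f_i^{-1})_{i\le t}$, and let $H$ be its space. By (F2), with probability at least $1-\delta/2$,
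$$Er^{\mathcal Q}(H)\le\frac1t\sum_iEr^{P_i}(h_i)\le Er^*+\frac{C\Lambda}{tm}.$$
At least $n/2$ tasks remain for the selection. Put $I'=\min\{I,m\}$, and let $A$ be a large universal constant.

*Selection when $I'\le Ad$.* Estimate the error of each kept space by its least empirical error, averaged over the remaining tasks, and select the smallest estimate. By (F3), McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$ all estimates are accurate to
$$C\sqrt{d/m}+C\sqrt{\Lambda/(nm)}.$$
The term $\sqrt{d/m}$ is absorbed by the last term of (3) if $I\le Ad$, and by the first term if $m\le Ad$.

*Selection when $I'>Ad$.* Put
$$s=\lfloor m/4\rfloor,\qquad K=\lfloor I'/20\rfloor,\qquad \lambda=\left\lfloor\min\{(K/d)^3,\ s/d\}\right\rfloor .$$
Lemma 1(a) gives every space a list with
$$\ell\le Cd\log\frac{eK}d,\qquad \alpha\le\frac{Cd^2\log(eK/d)}{\sqrt s\,K^{3/2}}+\frac{Cd\log(es/d)}s .$$
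For large $A$ we have $2\ell\le K\le s$. Corollary 1 needs at most $C\Lambda e^{0.28I}$ tasks. This is at most $n/2$, because $n/\Lambda=e^{I-d}-1\ge e^{I/2}-1$ and $I>A$. The selection therefore adds error at most
$$\frac{Cd^2\log^2(eI'/d)}{\sqrt m\,(I')^{3/2}}+C\eta,\qquad\text{where }\eta=\frac{d\log(em/d)}m .$$
The function $v\log(em/v)$ increases for $v\le m$, so $\eta\le\min\{1,\Lambda/(tm)\}$. If $I'=I$, the first summand is the last term of (3). If $I'=m$, it equals $C\eta^2\le C\eta$. ∎

## Appendix B

*Proof of Theorem 4.* Put
$$s=\lceil5/\sqrt\epsilon\rceil,\qquad r=\left\lceil\frac{\log k}{\log(s+1)}\right\rceil,\qquad m_0=\min\{k,6rs\}.$$
Then $m_0$ is at most the right side of (4). For $k>s$, this follows from $r\le2\log k/\log(s+1)$. For $k\le s$, it follows from $k/\log k\le Cs/\log s$. The learner uses $m_0$ examples from each task.

Fix $H\in\mathcal H$, so that $|H|\le k$. The group permutes the coordinates of $z\in[0,1]^H$ by $(z^f)_h=z_{h\circ f}$. Let $\mathcal M(z)$ be the vector of averages $|\mathcal F|^{-1}\sum_f\mu(z^f)$, where $\mu$ ranges over the monomials of degree at most $m_0$. We first prove that
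$$\mathcal M(z)=\mathcal M(z')\quad\Longrightarrow\quad\Bigl|\min_hz_h-\min_hz'_h\Bigr|\le\frac4{s^2}<\frac\epsilon4. \tag{7}$$
If $m_0=k$, then $z$ and $z'$ have the same first $k$ power sums, and hence the same multiset of coordinates. So assume $m_0=6rs$.

*Polynomials on an orbit.* Let $\Omega=\{z^f:f\in\mathcal F\}$, and give $\mathbb R^\Omega$ its standard inner product. Let $V_j\subseteq\mathbb R^\Omega$ consist of the restrictions of polynomials of degree at most $j$, with $V_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, and let $b_j$ be its rank. The $\Pi_j$ sum to the identity.

Each $V_j$ is invariant under the group, which is transitive on $\Omega$. So $\Pi_j$ has constant diagonal. If $\mathbf e$ is the indicator of $z$ and $u_j=\Pi_j\mathbf e$, it follows that
$$\|u_j\|^2=b_j/|\Omega| .$$

The number $b_j$ counts the standard monomials of degree $j$ for the ideal of $\Omega$, under a graded monomial order. Standard monomials are closed under taking divisors. For such a family, the real-variable form of Macaulay's theorem (Björner et al., 1987) states that
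$$b_j=\binom xj\text{ with }j\ge1\text{ and real }x\ge j\quad\Longrightarrow\quad b_{j+1}\le\binom{x+1}{j+1}.$$
Also, $b_j=0$ implies $b_{j+1}=0$. For $j\ge rs$ we have $b_j\le k\le(s+1)^r\le\binom{j+r}j$, so $x\le j+r$. Hence
$$b_{j+1}\le\left(1+\frac r{j+1}\right)b_j\le\left(1+\frac1s\right)b_j\qquad\text{for }j\ge rs. \tag{8}$$

*A polynomial concentrated near the minimum.* Let $h_0$ minimise $z_h$. Let $Y$ be the operator on $\mathbb R^\Omega$ of multiplication by $\omega\mapsto\omega_{h_0}-z_{h_0}$. It is symmetric, has norm at most $1$, maps $V_j$ into $V_{j+1}$, and satisfies $Y\mathbf e=0$. The matrix $Y_{ij}=\langle u_i,Yu_j\rangle$ is therefore symmetric and tridiagonal, with zero row sums.

Let $c_j=1$ for $j\le rs+s$, let $c_j=0$ for $j\ge rs+2s$, and interpolate linearly in between. Put $g=\sum_jc_ju_j$, which is nonzero because $b_0=1$. Since the row sums vanish, we have the discrete localisation identity
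$$\langle g,Yg\rangle=-\frac12\sum_{i,j}(c_i-c_j)^2Y_{ij}=-\sum_j(c_{j+1}-c_j)^2Y_{j,j+1}.$$
Only the indices $rs+s\le j<rs+2s$ contribute. For these, (8) shows that $b_j$ and $b_{j+1}$ are at most $(1+1/s)^{s+1}b_{j-s}\le4b_{j-s}$. Therefore
$$\langle g,Yg\rangle\le\frac1{s^2|\Omega|}\sum_{j=rs+s}^{rs+2s-1}\sqrt{b_jb_{j+1}}\le\frac4{s^2|\Omega|}\sum_{j=rs}^{rs+s-1}b_j\le\frac4{s^2}\|g\|^2 .$$

Extend $g$ to a polynomial of degree less than $rs+2s$. Over the orbit of $z$, the polynomial $g(\omega)^2$ has positive average, and $(\omega_{h_0}-z_{h_0}-4/s^2)g(\omega)^2$ has nonpositive average. Both have degree at most $6rs$, so they have the same averages over the orbit of $z'$. Some $\omega$ in that orbit must then satisfy $\omega_{h_0}\le z_{h_0}+4/s^2$. Thus $\min z'\le\min z+4/s^2$, and symmetry gives (7).

By (7) and compactness, there is an $\eta>0$ such that $\|\mathcal M(z)-\mathcal M(z')\|_\infty\le2\eta$ implies $|\min z-\min z'|\le\epsilon/4$. There are finitely many permutation groups on at most $k$ points, so $\eta$ can be chosen to depend only on $k$ and $\epsilon$.

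*The learner.* Take all images under $\mathcal F$ of the points $x_{il}$ of the first $t$ tasks. For each pattern of $\mathbb H$ on this set, keep one hypothesis and its space. This gives at most $(ktm_0+1)^D$ spaces. The set contains the points $f_i^{-1}(x_{il})$, which are independent draws from the marginal of $P$. By (F2), for $t$ large enough in terms of $D,\epsilon,\delta$, some kept space has error at most $Er^*+\epsilon/2$ with probability at least $1-\delta/2$.

For a kept space $H$, let $z_h=Er^P(h)$, so that $\min z=Er^{\mathcal Q}(H)$. For $h_1,\dots,h_j\in H$ with $j\le m_0$, the sample of any later task gives the statistic
$$\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\ \prod_{l=1}^j\mathbf 1\{h_l(f(x_l))\ne y_l\}\in[0,1].$$
Its mean is the entry of $\mathcal M(z)$ for the monomial $z_{h_1}\cdots z_{h_j}$, whatever the transformation of that task.

Average these statistics over the later tasks. By Hoeffding's inequality, a number of tasks depending only on $k,D,\epsilon,\delta$ makes all averages, for all kept spaces, accurate to $\eta$ with probability at least $1-\delta/2$. For each kept space, choose $\hat z\in[0,1]^H$ with $\mathcal M(\hat z)$ closest to the averages in the maximum norm. Then $|\min\hat z-Er^{\mathcal Q}(H)|\le\epsilon/4$. The space with the smallest value of $\min\hat z$ has error at most $Er^*+\epsilon$. ∎
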